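# Foresight in AdaSAM: The Exact Price of Learning Rates That Depend on Present and Future Mini-Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence analysis of AdaSAM delays the adaptive learning rate by one step, which makes it independent of the current mini-batch. We ask how much a learning rate may know about the mini-batches before convergence suffers. We allow any non-increasing sequence of positive definite learning-rate matrices, with eigenvalues in a range of ratio $\kappa$, that depends arbitrarily on the past, the present and the next $k$ mini-batches. For momentum $\beta$, batch size $b$ and small perturbation radius, the worst-case rate after tuning is

$$
\Theta\left(\kappa\Lambda\sqrt{\frac{L\Delta\sigma^2}{bT}}+\frac{\kappa L\Delta}{T}\Big(k+\frac1{1-\beta}\Big)\right).
$$

Here $\Lambda=1$ for coordinatewise learning rates and $\Lambda=1+\log_2(1+(1-\beta)k)$ for full matrices. Thus coordinatewise learning rates may see order $\sqrt{T/b}$ steps ahead at no cost, while full matrices pay an unavoidable logarithm. Once $k$ exceeds a constant multiple of the reciprocal of $L$ times the step size, convergence can fail on a convex quadratic objective at every batch size. The upper bound holds in every dimension. Its case $k=0$ removes all dimension-dependent terms from the original guarantee for AdaSAM.

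## I. Introduction

Sharpness-aware minimization (SAM) [1] updates a model with the gradient taken at a perturbed point. Sun et al. [2] combine it with momentum and the AMSGrad learning rate [3], and prove an $O(1/\sqrt{bT})$ rate for the resulting optimizer, AdaSAM. Since the learning rate at step $t$ depends on the batch drawn at step $t$, their proof replaces it by its predecessor. The errors of the analysis are bounded coordinate by coordinate. This leaves terms of order $d/T$ and $db/T$ in dimension $d$, so the linear speedup term dominates only when $T\gtrsim b^3d^2$. Their experiments have $d>10^8$ and $T<2\cdot10^4$.

However, dependence on the present batch is only part of the difficulty. With momentum, each gradient is applied over many later steps, using learning rates that have already seen later batches. The effective learning rate therefore depends on the *future*. The same happens when a schedule is tuned by unrolling training [4] and is then used on the same batches. A one-step delay does not restore independence in either case. This leads to our question:

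*How far into the future may a learning rate see, and what does its foresight cost?*

In this paper, we answer the question up to absolute constants for non-increasing learning rates. Our contributions are as follows.

- We prove a dimension-free convergence bound for every momentum parameter and every non-increasing rule with foresight $k$, diagonal or full-matrix (Theorem 1).
- We show that its noise term is sharp (Theorem 2). Diagonal rules with foresight have the same worst case as delayed rules. Full matrices can amplify the noise variance by exactly the order $\Lambda^2$.
- We show that the permitted range of $k$ is sharp (Theorem 3), and obtain the exact tuned rate (Corollary 2).

## II. Preliminary and Related Work

### A. Problem Setup

We minimize a possibly non-convex finite sum

$$
f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d,
$$

from a deterministic point $x_0$. The batches $B_0,B_1,\dots$ are independent, and each consists of $b$ independent uniform samples. The average loss on $B_t$ is $f_{B_t}$, and $\mathcal F_t$ is the $\sigma$-field generated by $B_0,\dots,B_t$.

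*Notations.* The norm $\|\cdot\|$ is Euclidean, $\preceq$ is the positive semidefinite order, and $\|v\|_Q^2=v^\top Qv$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### B. Related Work

*Sharpness-aware minimization.* Convergence of SAM and its unnormalized variant is studied in [5], [6]. The closest work to ours is [2], whose algorithm and stationarity measure we adopt. As there, the perturbation enters as a gradient error of size $L\rho$.

*Adaptive optimizer.* Correlation between the learning rate and the gradient can make Adam diverge [3]. One remedy delays the learning rate in the algorithm [7]–[9]. Another uses an independent surrogate in the proof [10]–[13]. For coordinatewise methods the second approach introduces the dimension, as in the $O(\sqrt{d/T}+d/T)$ rate of Zhou et al. [12] for AMSGrad.

Dimension-free bounds are known with an error floor of order $\sigma^2/b$ [14], or when $1-\beta$ tends to zero with the target accuracy [15], [16]. These results do not require monotonicity. Ours does, but it allows any fixed momentum and batch size. We know of no earlier characterization for learning rates that depend on future batches.

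*Momentum and auxiliary sequences.* Momentum is usually absorbed into the sequence $x_t+\frac{\beta}{1-\beta}(x_t-x_{t-1})$ [17], [2]. We use a forward-looking replacement. Our correction by discounted future noise follows the perturbed-state method of stochastic approximation [18]. Evaluating the noise at an older iterate is standard for dependent data [19]. The additive cost $k/T$ parallels the cost of stale gradients [20].

*Orthogonal series and memorization.* The logarithm comes from the dyadic argument of Rademacher and Menshov, whose sharpness is classically shown with Hilbert-type matrices [21], [22]. We adapt both ideas to decreasing preconditioners with momentum. Theorem 3 stores samples in the iterate using nearly orthogonal codes, an idea from lower bounds on generalization [23], [24].

## III. Methodology

In this section, we define the class of learning rates, state the upper bound, and sketch its proof.

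### A. AdaSAM with Foresight

**Algorithm 1.** Given $x_0$, a radius $\rho\ge0$ and momentum $\beta\in[0,1)$, set $m_{-1}=0$. For $t=0,1,\dots$:

1. Set $\delta_t=\rho\,\nabla f_{B_t}(x_t)/\|\nabla f_{B_t}(x_t)\|$, with $\delta_t=0$ if this gradient vanishes.
2. Compute $g_t=\nabla f_{B_t}(x_t+\delta_t)$.
3. Update $m_t=\beta m_{t-1}+(1-\beta)g_t$.
4. Update $x_{t+1}=x_t-P_tm_t$.

We call the sequence of random symmetric matrices $(P_t)$ a *rule*.

**Remark 1.** AdaSAM uses $P_t=\gamma\,\mathrm{diag}(\hat v_t)^{-1/2}$, where coordinatewise

$$
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \hat v_t=\max(\hat v_{t-1},v_t),
$$

with $v_{-1}=0$ and $\hat v_{-1}=\epsilon^2$. Taking $\rho=0$ gives AMSGrad.

### B. Convergence Analysis

**Assumption 1 ($L$-smooth).** Every $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Bounded variance).** For every $x$, we have $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

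**Assumption 3 (Monotone rule with foresight $k$).** For an integer $k\ge0$, each $P_t$ is $\mathcal F_{t+k}$-measurable, and

$$
AI\succeq P_0\succeq P_1\succeq\cdots\succeq aI\succ0 .
$$

Throughout, we write $\sigma_b=\sigma/\sqrt b$, $\kappa=A/a$, and

$$
\tau=k+\frac1{1-\beta},\qquad
\Lambda=\begin{cases}1&\text{for diagonal rules},\\ 1+\log_2\big(1+(1-\beta)k\big)&\text{for general rules}.\end{cases}
$$

The difficulty is that preconditioned noise no longer has mean zero. Its bias in a single step can be as large as the noise itself. Monotonicity prevents these biases from accumulating, so we estimate sums over many steps together.

**Theorem 1.** *Under Assumptions 1–3, if $LA\tau\le1/25$, then for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le C\left(\frac{\Delta}{aT}+\frac{\Lambda^2LA^2\sigma^2}{ab}+\frac{AL^2\rho^2}{a}\right).\tag{1}
$$

Balancing the first two terms gives the following corollary.

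**Corollary 1 (Mini-batch linear speedup).** *Fix $\kappa$, and take*

$$
A=\min\left\{\frac1{25L\tau},\sqrt{\frac{b\Delta}{\Lambda^2L\sigma^2T}}\right\},\qquad a=A/\kappa .
$$

*Then the left side of (1) is at most $C(\Psi+\kappa L^2\rho^2)$, where*

$$
\Psi=\kappa\left(\Lambda\sqrt{\frac{L\Delta\sigma^2}{bT}}+\frac{L\Delta\tau}{T}\right).
$$

**Remark 2.** We note three consequences.

- Suppose, as in [2], that $\|\nabla f_i\|_\infty\le G$, with $G\ge\epsilon$. AdaSAM then has $k=0$, $A=\gamma/\epsilon$ and $a=\gamma/G$. For $\gamma\le(1-\beta)\epsilon/(25L)$, the bound is
$$
C\left(\frac{G\Delta}{\gamma T}+\frac{GL\gamma\sigma^2}{\epsilon^2b}+\frac{GL^2\rho^2}{\epsilon}\right).
$$
All three terms containing $d$ in [2, Theorem 1] have disappeared. With the other constants fixed, linear speedup starts at $T\gtrsim b$. In exchange, our numerical constants are larger and the step-size condition contains $1-\beta$.
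- For $k=0$, full matrices also have $\Lambda=1$.
- If every $f_i-f$ is affine, diagonal rules satisfy (1) with *unlimited* foresight, provided $LA\le(1-\beta)/25$. This is verified at the end of Appendix A.

### C. Proof Sketch

The total learning rate eventually applied to $g_t$ is

$$
Q_t=(1-\beta)\sum_{i\ge0}\beta^iP_{t+i}.
$$

Define $z_t=x_t-\frac{\beta}{1-\beta}Q_tm_{t-1}$. Since $Q_t=(1-\beta)P_t+\beta Q_{t+1}$, we have the exact identity

$$
z_{t+1}-z_t=-\frac{Q_t(m_t-\beta m_{t-1})}{1-\beta}=-Q_tg_t.\tag{2}
$$

Next, we measure the noise $\xi_t$ at $x_{t-k}$, which is independent of $B_t$. Lemma 2 shows that weighted sums of $Q_t\xi_t$ obey the usual square-root bound, up to a factor of order $\Lambda$. Finally, we subtract a discounted sum of future noise from $z_t$. The resulting sequence performs preconditioned gradient descent with a small error, and the descent inequality applies along each sample path.

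## IV. Lower Bounds

In this section, $\rho=0$ and $\Delta,\sigma>0$. Let $\mathcal E(a,A)$ be the supremum of the left side of (1) over all dimensions, objectives and rules satisfying Assumptions 1–3. The supremum is taken either over diagonal rules or over general rules, with the corresponding value of $\Lambda$.

### A. The Cost of Short Foresight

**Theorem 2.** *If $a\le A/2$, $LA\tau\le1/25$ and $LaT\ge1$, then*

$$
\mathcal E(a,A)\ge c\left(\frac{\Delta}{aT}+\frac{\Lambda^2LA^2\sigma^2}{ab}\right).
$$

The noise term is attained on $\frac L2\|x\|^2$ with additive noise. In the diagonal case, the rule uses past batches only. Delaying therefore improves the worst case by at most a constant factor.

In the matrix case, the rule selects orthogonal directions in which earlier noise has one sign and later noise has the other. It lowers the rate in each direction just as the sign changes. The resulting displacement is a harmonic sum.

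### B. Failure under Long Foresight

**Theorem 3.** *There is an absolute constant $C_*$ with the following property. Suppose that $a\le A/2$, $LA\le1-\beta$ and $LAk\ge C_*$. For every $b$ and $T$, there is an instance satisfying Assumptions 1–3, with $f$ a convex quadratic and a diagonal rule, such that*

$$
\Pr\Big[\min_{t<T}\|\nabla f(x_t)\|^2\ge cL\Delta\Big]\ge\frac12 .
$$

*The dimension is $O(b(T+k)\log N)$, and $N$ is polynomial in $b,T,k$ and $1+L\Delta/\sigma^2$.*

This rule writes the next window of samples into the iterate. When those samples arrive, their gradients supply the push that writes the following window.

### C. The Exact Tuned Rate

**Corollary 2.** *If $\kappa\ge2$ and $\Psi\le L\Delta$, then*

$$
c\Psi\le\inf_{0<A\le(1-\beta)/L}\mathcal E(A/\kappa,A)\le C\Psi .
$$

The condition $\Psi\le L\Delta$ excludes only a trivial range, since $\|\nabla f(x_0)\|^2\le2L\Delta$.

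**Remark 3.** The lower bounds concern the class of monotone rules. They do not assert that the AMSGrad rule attains this worst case. Each constructed rule depends only on the batches, so by continuity the bounds persist for sufficiently small $\rho>0$. We make no claim about the sharpness of the $\rho^2$ term.

## V. Conclusion

We determined the cost of letting a non-increasing learning rate depend on present and future mini-batches. Up to a horizon of order $1/(LA)$, the cost is constant for diagonal rules and a squared logarithm in the noise variance for full matrices. Beyond that horizon, convergence can fail. Our lower bounds use high dimension, and the corresponding question in fixed dimension remains open.

## Appendix: Proof of the Main Results

### A. Proof of Theorem 1

Assumption 3 gives

$$
aI\preceq Q_{t+1}\preceq Q_t\preceq P_t\preceq AI,\qquad Q_t-Q_{t+1}=(1-\beta)(P_t-Q_{t+1})\preceq(1-\beta)AI.\tag{3}
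$$

**Noise decomposition.** Put $h_t=\nabla f(x_t)$ and $\bar t=\max(t-k,0)$. By induction, $x_{t+1}$ is $\mathcal F_{t+k}$-measurable, so $x_{\bar t}$ is $\mathcal F_{t-1}$-measurable. Hence

$$
\xi_t=\nabla f_{B_t}(x_{\bar t})-\nabla f(x_{\bar t})
$$

is a martingale difference sequence with $\mathbb E\|\xi_t\|^2\le\sigma_b^2$. Write $g_t=u_t+\xi_t$ and $u_t=h_t+r_t$. Smoothness gives

$$
\|r_t\|\le L\rho+2L\|x_t-x_{\bar t}\|.\tag{4}
$$

For a random sequence $v$, define the norms

$$
[v]^2=\sum_{t<T}\mathbb E\|v_t\|^2,\qquad [v]_Q^2=\sum_{t<T}\mathbb E\|v_t\|_{Q_t}^2 .
$$

They satisfy $[v]_Q\le\sqrt A\,[v]$. Set

$$
U=[u]_Q,\qquad S=10\Lambda\sigma_bA\sqrt{LT},\qquad R=L\rho\sqrt{AT},\qquad V=\frac U{25}+\frac S5 .
$$

These quantities are finite because each iterate takes finitely many values.

**Lag terms.** We have $x_t-z_t=\sum_{s<t}\beta^{t-s}Q_t(u_s+\xi_s)$. For $s\le t$, (3) gives $\|Q_tu_s\|\le\sqrt A\|u_s\|_{Q_s}$. Apply Minkowski's inequality to the $u_s$. For the noise, use $\|Q_t\|\le A$ and the orthogonality of the $\xi_s$ in $L^2$. This yields

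$$
[x-z]\le\tau\sqrt A\,U+A\sigma_b\sqrt{\tau T}.
$$

By (2), $z_{\bar t}-z_t=\sum_{s=\bar t}^{t-1}Q_s(u_s+\xi_s)$. Minkowski's inequality and Lemma 2 give

$$
[z_t-z_{\bar t}]\le k\sqrt A\,U+10\Lambda A\sigma_b\sqrt{kT}.
$$

Since $LA\tau\le1/25$, both bounds are at most $V/(L\sqrt A)$.

The sequence $x_{\bar t}-z_{\bar t}$ is a shift of $x_t-z_t$ padded with zeros, because $x_0=z_0$. Thus $L\sqrt A\,[x_t-x_{\bar t}]\le3V$. Together with (4), we obtain

$$
L\sqrt A\,[x-z]\le V,\qquad [r]_Q\le R+6V.\tag{5}
$$

**Removing future noise.** Let $\theta=LA$, and define

$$
e_t=\sum_{s=t}^{T-1}(1-\theta)^{s-t}Q_s\xi_s,\qquad y_t=z_t-e_t .
$$

Since $e_t=Q_t\xi_t+(1-\theta)e_{t+1}$, identity (2) becomes

$$
y_{t+1}=y_t-Q_tp_t,\qquad p_t=u_t+\theta Q_t^{-1}e_{t+1}.
$$

The squared weights in each $e_t$ sum to at most $\min(T,1/\theta)$. Lemma 2 and $Q_t^{-1}\preceq Q_{t+1}^{-1}$ therefore give

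$$
[p-u]_Q\le S,\qquad L\sqrt A\,[e]\le S,\qquad L\,\mathbb E\|e_0\|^2\le S^2.\tag{6}
$$

Decompose $p-\nabla f(y)=(p-u)+r+(h-\nabla f(y))$. By smoothness, (5) and (6),

$$
[p-\nabla f(y)]_Q\le R+7V+2S.\tag{7}
$$

**Descent.** Smoothness gives

$$
\begin{aligned}
f(y_{t+1})&\le f(y_t)-\langle\nabla f(y_t),Q_tp_t\rangle+\tfrac{LA}2\|p_t\|_{Q_t}^2\\
&\le f(y_t)-\tfrac14\|p_t\|_{Q_t}^2+\tfrac12\|p_t-\nabla f(y_t)\|_{Q_t}^2 .
\end{aligned}
$$

Also, $\|h_0\|^2\le2L\Delta$ implies

$$
f(y_0)-\inf f\le\big(\sqrt\Delta+\sqrt{L/2}\,\|e_0\|\big)^2 .
$$

Sum over $t<T$, take expectations, and use (6) and (7). We get

$$
[p]_Q\le2(\sqrt\Delta+S)+\sqrt2\,(R+7V+2S).
$$

Consequently,

$$
U\le[p]_Q+S\le2\sqrt\Delta+\sqrt2R+6S+10V=2\sqrt\Delta+\sqrt2R+8S+\tfrac25U .
$$

Solving for $U$ and using (5) again,

$$
[h]_Q\le U+R+6V\le5\sqrt\Delta+4R+18S .
$$

Since $a[h]^2\le[h]_Q^2$, squaring proves (1). ∎

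If every $f_i-f$ is affine, the noise is a function of $B_t$ alone. We may then take $\bar t=t$ and $\tau=1/(1-\beta)$, whatever the foresight. The diagonal case of Lemma 2 needs no measurability condition on the rule. This proves the last item of Remark 2.

### B. Proof of Theorem 2

**The deterministic term.** Let $\nu^2=\Delta/(aT+\frac1{2L})$. In one dimension, take $f(x)=Lx^2/2$ for $|x|\le\nu/L$, and $f(x)=\nu|x|-\nu^2/(2L)$ otherwise. Use exact gradients, $P_t=a$ and $x_0=\nu/L+a\nu T$.

Then $f(x_0)=\Delta$, and every step has length at most $a\nu$. The gradient thus equals $\nu$ for all $t<T$. For every choice of parameters, this shows

$$
\mathcal E(a,A)\ge\frac{\Delta}{aT+1/(2L)}.\tag{8}
$$

When $LaT\ge1$, the right side is at least $2\Delta/(3aT)$. It remains to obtain the noise term, since the larger of two lower bounds is at least half their sum.

**The noisy instance.** Take $d=4b^2T^2$, $x_0=0$, and the $2d$ losses

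$$
f_{\pm i}(x)=\tfrac L2\|x\|^2\pm\sigma x_{(i)},
$$

where $x_{(i)}$ is the $i$-th coordinate. Then $g_t=Lx_t+\xi_t$.

The hypotheses imply $T\ge1/(La)\ge50\tau$. By a union bound, with probability at least $1/2$ no coordinate is drawn twice in the first $T+k$ batches. We work on this event. The corresponding $\xi_t$ are orthogonal vectors of norm $\sigma_b$.

Divide time into windows of length $n$, to be chosen. Fix a window, count time from its start, and let $E$ be the span of its noise vectors. Both rules below leave $E$ invariant, and equal $aI$ on $E$ from some time $\ell\le2\tau$ onward.

Let $X_t$ be the projection of the iterate on $E$. It vanishes until the window starts. Let $X_t^0$ be the corresponding sequence with the term $Lx_t$ omitted from the gradient. For each rule we will find $M$ such that

$$
\|X_t^0\|\le M\quad(t\ge0),\qquad \|X_t^0\|\ge M/2\quad(t\ge\ell).\tag{9}
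$$

We first show what (9) implies. Put $t_*=\lfloor1/(10La)\rfloor$. The momentum weights sum to at most one, so for $t\le t_*$,

$$
\|X_t-X_t^0\|\le L(\ell A+t_*a)\max_{s\le t_*}\|X_s\|\le\tfrac15\max_{s\le t_*}\|X_s\| .
$$

Hence $\max_{s\le t_*}\|X_s\|\le5M/4$, and $\|X_t\|\ge M/4$ for $\ell\le t\le t_*$. There are at least $1/(20La)$ such times.

At least $T/(2n)$ windows start by time $T-1-t_*$, and their subspaces are orthogonal. Summing their contributions and accounting for the probability of our event,

$$
\mathcal E(a,A)\ge\frac12\cdot\frac1T\cdot\frac T{2n}\cdot\frac1{20La}\cdot\frac{L^2M^2}{16}=\frac{LM^2}{1280\,an}.\tag{10}
$$

**A diagonal rule.** Take $n=1$ and $\ell=\ell_0:=\lceil1/(1-\beta)\rceil$. Lower each coordinate's rate from $A$ to $a$ exactly $\ell_0$ steps after it is first drawn. Then $\|X_t^0\|\le A\sigma_b$ always. For $t\ge\ell_0$,

$$
\|X_t^0\|\ge A\sigma_b(1-\beta^{\ell_0})\ge A\sigma_b/2 .
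$$

Thus (9) holds with $M=A\sigma_b$. This proves the theorem for diagonal rules. It also proves it for general rules whenever $(1-\beta)k$ is below any fixed absolute constant.

**A matrix rule.** Take $n=\ell=k+1$, and let $H$ be the orthogonal matrix of Lemma 3. In each window, define the orthonormal vectors

$$
\phi_j=\sigma_b^{-1}\sum_{s=0}^{n-1}H_{js}\xi_s,\qquad 0\le j<n .
$$

The rule starts at $AI$. From time $j$ of the window onward, it subtracts $(A-a)\phi_j\phi_j^\top$. If some coordinate is repeated by the end of a window, the rule makes no change in that window or later. It therefore satisfies Assumption 3 on every sample path.

Set

$$
Z_j(t)=\sum_{s<\min(t,n)}(1-\beta^{t-s})H_{js},\qquad Z_j^*=Z_j(j).
$$

Summing the momentum recursion gives

$$
\langle\phi_j,X_t^0\rangle=-\sigma_b\big(aZ_j(t)+(A-a)Z_j(\min(t,j))\big).\tag{11}
$$

Orthogonality of $H$ gives $\|Z(t)\|\le\sqrt n$. Positivity of $H$ below the diagonal gives $0\le Z_j(\min(t,j))\le Z_j^*$. For $j+1\ge n/2$, Lemma 3 yields

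$$
Z_j^*\ge\frac1{2\pi}\sum_{i=\ell_0}^{j}\frac1i\ge\frac1{2\pi}\ln\frac{(1-\beta)n}4 .
$$

Once $(1-\beta)k$ exceeds an absolute constant, it follows that $\|Z^*\|\ge\max(3,c\Lambda)\sqrt n$.

Since $a\le A-a$, the triangle inequality in (11) now gives (9) with $M=\frac43(A-a)\sigma_b\|Z^*\|$. Hence $M^2/n\ge c\Lambda^2A^2\sigma_b^2$, and (10) finishes the proof. ∎

### C. Proof of Theorem 3

Let $C_1\ge4$ be an absolute constant, fixed below, and put $C_*=4C_1$. Define

$$
n=\Big\lceil\frac{C_1}{LA}\Big\rceil,\qquad \mu=\frac1{18An},\qquad R=\sqrt{\frac{\Delta}{288\mu}},\qquad J=\lceil T/n\rceil .
$$

The hypotheses imply

$$
\frac4{1-\beta}\le n\le\frac k2,\qquad \frac L{36C_1}\le\mu\le\frac L{18C_1}.
$$

For $0\le j\le J$, let $W_j$ be the time window $[jn,(j+1)n)$.

**Codes.** Index the samples by $\pm1,\dots,\pm N/2$. Let $\mathcal S$ be the family of sets of $nb$ samples with distinct absolute values. Put $u_0=D^{-1/2}(1,\dots,1)\in\mathbb R^D$. Choose vectors $u_S\in\{\pm D^{-1/2}\}^D$, for $S\in\mathcal S$, such that

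$$
u_S\perp u_0,\qquad |\langle u_S,u_{S'}\rangle|\le\tfrac12\quad(S\ne S').
$$

To obtain them, draw the first half of the signs at random and negate them in the second half. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-D/16}$. An even $D=O(nb\log N)$ therefore suffices.

**Gates.** Fix three smooth, compactly supported functions on $\mathbb R$:

- $\psi_1$ equals one on $[1/3,7/2]$ and is supported in $[1/4,4]$.
- $\psi_2$ equals one near zero and is supported in $[-1/100,1/100]$.
- $\omega(w)=w$ on $[-4,4]$.

For $y\perp u_0$, set

$$
\chi_S(y)=\psi_1(\langle u_S,y\rangle)\,\psi_2\big(\|y\|^2-\langle u_S,y\rangle^2\big).
$$

Then $\chi_S=1$ near $wu_S$ for every $w\in[1/2,3]$. Its value, gradient and Hessian are bounded in norm by absolute constants.

The support of $\chi_S$ lies within distance $1/10$ of the segment $[1/4,4]u_S$. For $S'\ne S$, this segment is at distance at least $\sqrt3/8>1/5$ from the line $\mathbb Ru_{S'}$. Thus the supports are disjoint, and $\chi_S$ vanishes near every such line.

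**Losses.** Let $x=(x^1,\dots,x^J)\in(\mathbb R^D)^J$, and write $x^j=R(w_ju_0+y_j/3)$ with $y_j\perp u_0$. Put $\varepsilon_{i,S}=\mathbf 1[i\in S]-\mathbf 1[-i\in S]$. Define

$$
f(x)=\frac{\mu R^2}2\Big((w_1-24)^2+\sum_{j=2}^Jw_j^2\Big),
$$

$$
f_i(x)=f(x)-24\mu R^2\sum_{j=1}^{J-1}\omega(w_{j+1})\sum_{S\in\mathcal S}\varepsilon_{i,S}\chi_S(y_j).
$$

The $f_i$ average to $f$, because $\varepsilon_{-i,S}=-\varepsilon_{i,S}$. With $x_0=0$, the initial gap is $\Delta$.

Different values of $j$ in the last sum involve disjoint variables $(w_{j+1},y_j)$. Together with the disjoint supports, this gives $\|\nabla^2f_i\|\le C_0\mu$ for an absolute constant $C_0$. Taking $C_1=\max(4,C_0)$ ensures Assumption 1.

At any point, at most one gate per block is active. Hence at most $2Jnb$ samples have $\nabla f_i\ne\nabla f$, and each satisfies $\|\nabla f_i-\nabla f\|^2\le CJ\mu^2R^2$. The variance is thus at most $CJ^2nbL\Delta/N$.

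Choose $N$ large enough that this is at most $\sigma^2$, and that with probability at least $1/2$ all samples drawn in $W_0,\dots,W_J$ have distinct absolute values. A polynomially large $N$ suffices. The dimension is $JD=O(b(T+k)\log N)$.

**The rule.** Let $S_j$ be the set of samples drawn in $W_j$. Block $j$ has learning rate $AI$ before $W_{j-1}$. From the start of $W_{j-1}$ onward, it has learning rate

$$
\frac{3A}4I+\frac A4\,\mathrm{diag}\big(\sqrt D\,u_{S_j}\big).
$$

If $S_j\notin\mathcal S$, its rate stays at $AI$. All diagonal entries are $A$ or $A/2$, and the foresight used is $2n-1\le k$. Assumption 3 holds. The displayed matrix maps $u_0$ to $\frac{3A}4(u_0+u_{S_j}/3)$.

**The trajectory.** We work on the event of distinct absolute values. We claim that block $j$ is zero until $W_{j-1}$ starts, and that afterwards $y_j=w_ju_{S_j}$, where

$$
w_j(t)=\frac1n\sum_{s<t}(1-\beta^{t-s})\Big(\iota_s-\frac{w_j(s)}{24}\Big).\tag{12}
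$$

Here time is counted from the start of $W_{j-1}$. We have $\iota_s=1$ if $s<n$ or $j=1$, and $\iota_s=0$ otherwise.

First consider the sequence defined by (12). By induction, $|w_j(t)|\le3$ for $t\le2n$, since the forcing contributes at most $2$ and the feedback at most $1/4$. For $n\le t\le2n$, we also have

$$
w_j(t)\ge1-\frac1{n(1-\beta)}-\frac14\ge\frac12.\tag{13}
$$

Now evaluate the sampled gradients along the claimed trajectory. In block $l$, only the gate $\chi_{S_l}$ can be active. A sample $i$ drawn in $W_j$ has $\varepsilon_{i,S_l}=\mathbf 1[l=j]$. Thus $\nabla f_i=\nabla f$ during $W_0$.

During $W_j$, with $1\le j<J$, we have $w_j\in[1/2,3]$ and $|w_{j+1}|\le3$. Hence $\nabla f_i-\nabla f$ equals $-24\mu Ru_0$ in block $j+1$ and vanishes elsewhere.

From the start of $W_{j-1}$, the gradient in block $j$ is therefore $\mu R(w_j-24\iota_s)u_0$. Since $18A\mu=1/n$, summing the momentum recursion reproduces (12). This proves the claim by induction on time.

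During $W_0\cup W_1$ we have $|w_1-24|\ge21$. During each later window $W_j$, (13) gives $w_j\ge1/2$. Therefore, for every $t<T$,

$$
\|\nabla f(x_t)\|^2\ge\frac{\mu^2R^2}4=\frac{\mu\Delta}{1152}\ge cL\Delta .\qquad∎
$$

### D. Proof of Corollary 2

The upper bound is Corollary 1. For the lower bound, fix $A\le(1-\beta)/L$ and $a=A/\kappa$. If $LAk\ge C_*$, Theorem 3 gives $\mathcal E\ge cL\Delta\ge c\Psi$.

Otherwise $LA\tau\le C_*+1$. Put $L'=L/(25(C_*+1))$. If $L'aT<1$, then (8) again gives $\mathcal E\ge cL\Delta$. In the remaining case, Theorem 2 applies with $L'$ in place of $L$, and

$$
\mathcal E\ge c\kappa\left(\frac{\Delta}{AT}+\frac{\Lambda^2LA\sigma^2}b\right).
$$

The arithmetic–geometric mean inequality gives the first term of $\Psi$. The inequality $1/A\ge L\tau/(C_*+1)$ gives the second. ∎

### E. Technical Lemmas

**Lemma 1.** *Suppose that $Q\succ0$, $0\preceq D_i\preceq\alpha I$ and $\sum_iD_i\preceq\lambda Q$. For any finite family of vectors $w_i$,*

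$$
\Big\|\sum_iD_iw_i\Big\|_{Q^{-1}}^2\le\lambda\alpha\sum_i\|w_i\|^2 .
$$

*Proof.* For $\|y\|_Q=1$, the Cauchy–Schwarz inequality gives

$$
\sum_i\langle y,D_iw_i\rangle\le\Big(\sum_i\|y\|_{D_i}^2\Big)^{1/2}\Big(\sum_i\|w_i\|_{D_i}^2\Big)^{1/2}\le\Big(\lambda\alpha\sum_i\|w_i\|^2\Big)^{1/2}.
$$

Take the supremum over $y$. ∎

**Lemma 2 (Decoupling).** *Let Assumption 3 hold, and let $(\xi_s)$ be martingale differences for $(\mathcal F_s)$ with $\mathbb E\|\xi_s\|^2\le\sigma_b^2$. For every $t$ and all finitely supported deterministic weights $(c_s)$,*

$$
\mathbb E\Big\|\sum_{s\ge t}c_sQ_s\xi_s\Big\|_{Q_t^{-1}}^2\le(10\Lambda)^2A\sigma_b^2\sum_{s\ge t}c_s^2 .
$$

*The same bound holds in the Euclidean norm with $A^2$ in place of $A$.*

*Proof.* The last statement follows from $\|v\|^2\le A\|v\|_{Q_t^{-1}}^2$. Shift time so that $t=0$. Put $v_s=c_s\xi_s$, $v(I)=\sum_{s\in I}v_s$ and $\Sigma^2=\sigma_b^2\sum_sc_s^2$. For disjoint deterministic intervals $I$, orthogonality gives

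$$
\sum_I\mathbb E\|v(I)\|^2\le\Sigma^2.\tag{14}
$$

*Diagonal rules.* Each diagonal entry $Q_{s,j}$ is positive and non-increasing in $s$. Summation by parts gives, on every sample path,

$$
\Big|\sum_sQ_{s,j}v_{s,j}\Big|\le Q_{0,j}\max_u\Big|\sum_{s\le u}v_{s,j}\Big| .
$$

Square, divide by $Q_{0,j}$, and use $Q_{0,j}\le A$. Summing over $j$ and applying Doob's $L^2$ maximal inequality bounds the expectation by $4A\Sigma^2$.

*General rules.* We split the sum into parts. The *size* of a part $Y$ will mean $(\mathbb E\|Y\|_{Q_0^{-1}}^2)^{1/2}$, measured in units of $\sqrt A\,\Sigma$.

Let $n=2^m$ be the least power of two with $n\ge\tau$, and put $\pi_l(s)=2^l\lfloor s/2^l\rfloor$. Then

$$
Q_s=Q_{\pi_m(s)}-\sum_{l<m}\big(Q_{\pi_{l+1}(s)}-Q_{\pi_l(s)}\big).
$$

Up to sign, level $l$ contributes $\sum_iD_iv(I_i)$, where

$$
I_i=[(2i+1)2^l,(2i+2)2^l),\qquad D_i=Q_{2i\cdot2^l}-Q_{(2i+1)2^l}.
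$$

By (3), $\sum_iD_i\preceq Q_0$ and $0\preceq D_i\preceq A\min\{1,2^l(1-\beta)\}I$. Lemma 1 and (14) bound the size of this level by $\min\{1,2^l(1-\beta)\}^{1/2}$.

The levels with $2^l(1-\beta)<1$ have total size at most $3.5$. Since $2^l<\tau$ for $l<m$, there are at most $1+\log_2((1-\beta)\tau)=\Lambda$ other levels.

It remains to bound $\sum_jQ_{jn}w_j$, where $w_j=v([jn,(j+1)n))$. By Lemma 1, the terms $j=0,1$ together have size at most $\sqrt2$. For $j\ge2$, write $Q_{jn}=P_{(j-1)n}-D'_j$, so that $0\preceq D'_j\preceq AI$. Since $n\ge1/(1-\beta)$,

$$
Q_0\succeq(1-\beta^n)P_n\succeq P_n/2.\tag{15}
$$

For fixed $i\ge0$, each increment $P_u-P_{u+1}$, with $u\ge n$, occurs at most $2+i/n$ times in $\sum_{j\ge2}(P_{(j-1)n}-P_{jn+i})$. Hence

$$
\sum_{j\ge2}D'_j\preceq(1-\beta)\sum_{i\ge0}\beta^i(2+i/n)P_n\preceq3P_n\preceq6Q_0 .
$$

By Lemma 1, the part $\sum_{j\ge2}D'_jw_j$ has size at most $\sqrt6$.

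Finally, $n\ge k+1$, so both $P_n$ and $P_{(j-1)n}$ are $\mathcal F_{jn-1}$-measurable for $j\ge2$. The vectors $P_n^{-1/2}P_{(j-1)n}w_j$ are therefore orthogonal in $L^2$. Their squared norms are at most $A\|w_j\|^2$, because $P_n^{-1}\preceq P_{(j-1)n}^{-1}$. By (14) and (15), the part $\sum_{j\ge2}P_{(j-1)n}w_j$ has size at most $\sqrt2$.

The total size is at most $\Lambda+3.5+2\sqrt2+\sqrt6\le10\Lambda$. ∎

**Lemma 3 (Finite Hilbert transform).** *The matrix*

$$
H_{js}=\frac1{n\sin\big(\pi(j-s-\frac12)/n\big)},\qquad 0\le j,s<n,
$$

*is orthogonal, and $H_{js}\ge1/(\pi(j-s))$ for $j>s$.*

*Proof.* For $0\le l<n$, put $\omega_l=l-(n-1)/2$. The matrix $F_{jl}=n^{-1/2}e^{2\pi\mathrm i\,j\omega_l/n}$ is unitary, and so is $F\,\mathrm{diag}(e^{-\pi\mathrm i\,\omega_l/n})F^*$. Summing a geometric series shows that the $(j,s)$ entry of the latter is

$$
\frac{\sin\big(\pi(j-s-\frac12)\big)}{n\sin\big(\pi(j-s-\frac12)/n\big)}=(-1)^{j-s-1}H_{js}.
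$$

Changing the signs of rows and columns preserves unitarity, so the real matrix $H$ is orthogonal. The lower bound follows from $0<\sin u\le u$ on $(0,\pi)$. ∎
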